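# A short proof of the uniform limit theory for subsample GARCH estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum test of Richter, Wang and Wu for an explosive period in a strictly stationary GARCH$(r,s)$ process rests on a Bahadur representation and a functional limit theorem for the quasi-maximum likelihood estimator, both uniform over subsample windows. We give a short, self-contained proof of these results. The volatility is a power series in the parameter with nonnegative coefficients, so its derivatives are controlled by its values along one ray, where it is log-convex. Doob's inequality at the true parameter then replaces chaining and concentration inequalities, and no strong approximation is needed. The argument also sharpens the remainder from $O_p(n^{-1}\log^3 n)$ to $O_p(n^{-1})$ and requires only four moments of the innovations.

**Keywords and phrases:** GARCH, IGARCH, change-point analysis, Bahadur representation, log-convexity.

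## 1. Introduction

Financial returns pass through episodes of high volatility, and one would like to know whether such an episode reflects a temporary change in the dynamics. The usual setting for this question is the GARCH model of Engle [6] and Bollerslev [3],

$$
X_i^2=\zeta_i^2\sigma_i^2,\qquad \sigma_i^2=\alpha_0^*+\sum_{j=1}^r\alpha_j^*X_{i-j}^2+\sum_{k=1}^s\beta_k^*\sigma_{i-k}^2,\tag{1}
$$

with i.i.d. innovations $\zeta_i$. Strict stationarity permits $\mathbb E X_i^2=\infty$, as in the integrated (IGARCH) case. An asymptotic theory must therefore work with a small fractional moment of the data.

For a single sample, the quasi-maximum likelihood estimator (QMLE) was analyzed by Lee and Hansen [12] for GARCH(1,1), and by Berkes, Horváth and Kokoszka [1] and Francq and Zakoïan [8] for general orders. Lee and Song [11] base a cusum test on the QMLE. Diop and Kengne [5] test for an epidemic change using the martingale property of the score, under a contraction condition that excludes IGARCH.

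Richter, Wang and Wu [13] treat all windows containing at least a fixed fraction of the sample, assuming only strict stationarity of the model. They prove uniform consistency (their Theorem 3.3). When $\mathbb E|\zeta_0|^{4+a}<\infty$ for some $a>0$, they also prove a uniform Bahadur representation with remainder $O_p(n^{-1}\log^3n)$ and a functional limit theorem (their Theorems 3.8 and 3.9). The journal version is [14]; our comparisons refer to [13].

We reprove all three theorems, with three simplifications.

1. **Derivative bounds come from positivity.** In [8, 13], powers of a companion matrix are differentiated and the resulting series are estimated term by term. Here two inequalities for series with nonnegative coefficients handle every derivative at once.
2. **Rates are needed only at the true parameter.** In [13], the Hessian is controlled over a parameter neighborhood through dependence measures of suprema, a dyadic decomposition, a parameter grid and the high-dimensional concentration inequality of [18]. Here Doob's inequality suffices.
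3. **The score is a martingale difference sequence.** As in [5], the classical invariance principle applies. This removes the strong Gaussian approximation of [17].

Several ingredients are borrowed. The consistency argument is Wald's [15], in the form used in [8, 13]. The stationary solution, its fractional moment and the identification argument come from [4, 1, 8]. The martingale projection method is due to Hannan [10], and its combination with coupling and Doob's inequality appears in Wu [16]. Pathwise bounds like those of Lemma 5.5, and the idea of interpolating between a Lipschitz bound and a growth bound, are in [13]. We have not seen the derivation of these bounds from log-convexity elsewhere. Every GARCH-specific fact that we use is proved below.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or array, and $\|W\|_2=(\mathbb E|W|^2)^{1/2}$. Inequalities between vectors or sequences are coordinatewise. The symbols $\nabla$ and $\partial^a$ denote derivatives in the parameter, where $a$ is a multi-index of order $|a|_1$. We put $\mathcal F_i=\sigma(\zeta_j:j\le i)$. The letter $C$ denotes a finite deterministic constant that may change from line to line.

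Section 2 explains the idea for GARCH(1,1). Section 3 states the general results, Section 4 concludes, and Section 5 contains the proofs.

## 2. The argument for GARCH(1,1)

Given past squared observations $y_1,y_2,\ldots$, regard the fitted variance as a function of $\beta=\beta_1$:

$$
F(\beta)=\sum_{k\ge0}(\alpha_0+\alpha_1y_{k+1})\beta^k .
$$

We need several moments of $F'/F$, although $F$ may have only a moment of small order $q$. Take $\omega>1$ with $\omega\beta<1$, and take $0<\varepsilon<1$. Since the coefficients are nonnegative, Taylor's formula and Hölder's inequality give

$$
(\omega^\varepsilon-1)\beta F'(\beta)\le F(\omega^\varepsilon\beta)\le F(\beta)^{1-\varepsilon}F(\omega\beta)^\varepsilon .
$$

As $F\ge\alpha_0$, it follows that $F'(\beta)/F(\beta)\le CF(\omega\beta)^\varepsilon$. The ratio thus has a moment of order $q/\varepsilon$, which is as large as we please.

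For general orders we scale the whole parameter vector in the same way. This gives one square-integrable bound for the first three derivatives of the likelihood. Uniformity over windows then costs little, because a window sum is a difference of two partial sums.

## 3. Uniform limit theory for GARCH$(r,s)$

Let $r\ge1$, $s\ge0$ and $d=r+s+1$, and write $\theta=(\alpha_0,\ldots,\alpha_r,\beta_1,\ldots,\beta_s)'$. The data follow (1) with constant parameter $\theta^*$. Put

$$
P_i=(X_i^2,\ldots,X_{i-r+1}^2,\sigma_i^2,\ldots,\sigma_{i-s+1}^2)',\qquad f=(\alpha_1^*,\ldots,\alpha_r^*,\beta_1^*,\ldots,\beta_s^*)'.
$$

Then (1) reads $P_i=A_iP_{i-1}+b_i$, where, with unit vectors $e_j$,

$$
A_i=(\zeta_i^2f,e_1,\ldots,e_{r-1},f,e_{r+1},\ldots,e_{r+s-1})',\qquad b_i=\alpha_0^*(\zeta_i^2e_1+e_{r+1}).
$$

If $s=0$, only the first $r$ rows are kept. The top Lyapunov exponent is

$$
\gamma=\lim_{m\to\infty}m^{-1}\,\mathbb E\log|A_m\cdots A_1|.
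$$

When $\mathbb E\log^+|A_1|<\infty$, this limit exists and equals the almost sure limit of $m^{-1}\log|A_m\cdots A_1|$ [9], which is the definition used in [13]. Finally, let $\mathcal A_\theta(z)=\sum_{j=1}^r\alpha_jz^j$ and $\mathcal B_\theta(z)=1-\sum_{k=1}^s\beta_kz^k$.

**Assumption 3.1.**

- (A1) $\mathbb E\zeta_0^2=1$, and $\zeta_0^2$ is not almost surely constant.
- (A2) For some $\alpha_{\min}>0$, the set $\Theta$ is a compact subset of $\{\theta\in[0,\infty)^d:\alpha_0\ge\alpha_{\min},\ \sum_k\beta_k<1\}$. Moreover, $\theta^*\in\operatorname{int}\Theta$ and $\gamma<0$.
- (A3) The polynomials $\mathcal A_{\theta^*}$ and $\mathcal B_{\theta^*}$ are coprime.

These conditions follow from Assumption 3.1 of [13], and they are in force from now on. By (A2), every coordinate of $\theta^*$ is positive.

**Proposition 3.2 (Stationary solution).** There are $q,\lambda\in(0,1)$ with the following properties.

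(i) Equation (1) has a unique stationary solution. The vector $P_i$ is a fixed measurable function of $(\zeta_i,\zeta_{i-1},\ldots)$, and $\mathbb E|P_0|^q<\infty$.

(ii) Define the restarted process by $P_i^\circ=0$ for $i\le0$ and $P_i^\circ=A_iP_{i-1}^\circ+b_i$ for $i\ge1$. It is independent of $\mathcal F_0$, and for all $i\in\mathbb Z$,

$$
0\le P_i^\circ\le P_i,\qquad \mathbb E|P_i-P_i^\circ|^q\le C\lambda^{\max(i,0)} .
$$

### 3.1. The QMLE on windows and its consistency

For a nonnegative sequence $y=(y_1,y_2,\ldots)$, the fitted variance is

$$
h(y,\theta)=c_0(\theta)+\sum_{k\ge1}c_k(\theta)y_k,\qquad c_0(\theta)=\frac{\alpha_0}{\mathcal B_\theta(1)},\qquad \sum_{k\ge1}c_k(\theta)z^k=\frac{\mathcal A_\theta(z)}{\mathcal B_\theta(z)}.\tag{2}
$$

This is the function denoted $\sigma(y,\theta)^2$ in [13]. It satisfies $h\ge\alpha_{\min}$ on $\Theta$. Define

$$
\ell(x,y,\theta)=\frac12\Big(\frac{x}{h(y,\theta)}+\log h(y,\theta)\Big).
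$$

The full past is $Y_i=(X_{i-1}^2,X_{i-2}^2,\ldots)$, and the observed past is $Y_i^c=(X_{i-1}^2,\ldots,X_1^2,0,0,\ldots)$. We abbreviate

$$
h_i(\theta)=h(Y_i,\theta),\qquad \ell_i(\theta)=\ell(X_i^2,Y_i,\theta),\qquad \ell_i^c(\theta)=\ell(X_i^2,Y_i^c,\theta).
$$

Fix $\kappa\in(0,1]$ and let $R_\kappa=\{\tau=(\tau_1,\tau_2)\in[0,1]^2:\tau_2-\tau_1\ge\kappa\}$. For the window $J_{n,\tau}=\{\lfloor n\tau_1\rfloor+1,\ldots,\lfloor n\tau_2\rfloor\}$, put

$$
L_{n,\tau}(\theta)=\frac1n\sum_{i\in J_{n,\tau}}\ell_i(\theta),\qquad \hat\theta_{n,\tau}\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{i\in J_{n,\tau}}\ell_i^c(\theta).
$$

Any measurable minimizer may be chosen for each window.

**Theorem 3.3 (Uniform consistency).** Almost surely, $\sup_{\tau\in R_\kappa}|\hat\theta_{n,\tau}-\theta^*|\to0$.

### 3.2. Linearization and limiting distribution

Let $\mu_4=\mathbb E\zeta_0^4$, $V=\mathbb E\nabla^2\ell_0(\theta^*)$ and $I=\mathbb E[\nabla\ell_0(\theta^*)\nabla\ell_0(\theta^*)']$.

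**Proposition 3.4 (Score and information).** If $\mu_4<\infty$, then $(\nabla\ell_i(\theta^*))_i$ is a stationary, ergodic, square-integrable martingale difference sequence for $(\mathcal F_i)$. The matrices $V$ and $I$ are finite and positive definite, and $I=\frac{\mu_4-1}{2}V$.

The next two theorems are the main results.

**Theorem 3.5 (Uniform Bahadur representation).** If $\mu_4<\infty$, then

$$
\sup_{\tau\in R_\kappa}\Big|\hat\theta_{n,\tau}-\theta^*+\big((\tau_2-\tau_1)V\big)^{-1}\nabla L_{n,\tau}(\theta^*)\Big|=O_p(n^{-1}).
$$

**Theorem 3.6 (Functional limit theorem).** Suppose $\mu_4<\infty$, and put $\Sigma=V^{-1}IV^{-1}=\frac{\mu_4-1}{2}V^{-1}$. With $B$ a standard $d$-dimensional Brownian motion,

$$
\sqrt n\,(\hat\theta_{n,\tau}-\theta^*)\ \xrightarrow{d}\ \Sigma^{1/2}\,\frac{B(\tau_2)-B(\tau_1)}{\tau_2-\tau_1}\qquad\text{in }\ell^\infty(R_\kappa)^d .
$$

The continuous mapping theorem now gives the null distribution of the test statistic. Suprema of vectors are taken coordinatewise.

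**Corollary 3.7.** Suppose $\mu_4<\infty$. Let $\chi\in[0,1]$, and let $H\in\mathbb R^{d\times m}$ have rank $m$. With $B$ a standard $m$-dimensional Brownian motion,

$$
\sqrt n\sup_{\tau\in R_\kappa}(\tau_2-\tau_1)^\chi H'(\hat\theta_{n,\tau}-\theta^*)\ \xrightarrow{d}\ \sup_{\tau\in R_\kappa}(H'\Sigma H)^{1/2}\frac{B(\tau_2)-B(\tau_1)}{(\tau_2-\tau_1)^{1-\chi}} .
$$

### 3.3. Estimating $\Sigma$

The test in [13] estimates $\Sigma$ from the observations outside the window. Fix $\kappa'\in(0,1-\kappa]$ and let $R_{\kappa,\kappa'}=\{\tau\in R_\kappa:\tau_2-\tau_1\le1-\kappa'\}$. Let $\bar\theta_{n,\tau}$ minimize the sum of the $\ell_i^c$ over $\bar J_{n,\tau}=\{1,\ldots,n\}\setminus J_{n,\tau}$, and put

$$
\big(\bar V_{n,\tau},\ \bar I_{n,\tau}\big)=\frac1{n(1-\tau_2+\tau_1)}\sum_{i\in\bar J_{n,\tau}}\big(\nabla^2\ell_i^c,\ \nabla\ell_i^c(\nabla\ell_i^c)'\big)(\bar\theta_{n,\tau}).
$$

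**Proposition 3.8.** If $\mu_4<\infty$, then almost surely $\bar V_{n,\tau}\to V$ and $\bar I_{n,\tau}\to I$, uniformly on $R_{\kappa,\kappa'}$.

The corresponding statement for $\bar I$ in [13] assumes more than eight moments. With $\bar\Sigma_{n,\tau}=\bar V_{n,\tau}^{-1}\bar I_{n,\tau}\bar V_{n,\tau}^{-1}$, Theorem 3.6 and Slutsky's lemma give, in the setting of Corollary 3.7,

$$
\sqrt n\sup_{\tau\in R_{\kappa,\kappa'}}(\tau_2-\tau_1)^\chi(H'\bar\Sigma_{n,\tau}H)^{-1/2}H'(\hat\theta_{n,\tau}-\theta^*)\ \xrightarrow{d}\ \sup_{\tau\in R_{\kappa,\kappa'}}\frac{B(\tau_2)-B(\tau_1)}{(\tau_2-\tau_1)^{1-\chi}} .
$$

## 4. Conclusion

The null theory of the supremum test follows from positivity of the GARCH coefficients, the ergodic theorem and classical martingale results. Four moments of the innovations suffice throughout, and this is the condition needed for $\Sigma$ to be finite. The test itself is unchanged, so we refer to [13, 14] for simulations and applications.

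## 5. Proofs and lemmata

We use Birkhoff's ergodic theorem, reverse martingale convergence, Doob's $L^2$ inequality and the following standard result ([2, Theorem 18.3]; for vectors, [7, Theorem 7.1.4]).

**Martingale invariance principle.** If $(\xi_i)$ is a stationary ergodic martingale difference sequence in $\mathbb R^d$ with finite covariance matrix $\Omega$, then $n^{-1/2}\sum_{i=1}^{\lfloor nt\rfloor}\xi_i$ converges weakly to $\Omega^{1/2}B(t)$ in $\ell^\infty([0,1])^d$.

Recall also that a fixed measurable function of $(\zeta_i,\zeta_{i-1},\ldots)$ defines a stationary ergodic sequence. Sections 5.1 and 5.4 are independent of the other proofs. Section 5.3 uses only those two, and Section 5.2 assembles the results.

### 5.1. Existence of the stationary solution

*Proof of Proposition 3.2.* Choose $m$ such that $W=|A_m\cdots A_1|$ has $\mathbb E\log W<0$. We have $\mathbb EW<\infty$, and $(W^q-1)/q$ decreases to $\log W$ as $q\downarrow0$. Hence $\mathbb EW^q<1$ for some $q\in(0,1)$. Splitting a product into independent blocks of length $m$ gives $\mathbb E|A_i\cdots A_1|^q\le C\lambda^i$ for some $\lambda\in(0,1)$.

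Since $x\mapsto x^q$ is subadditive, the nonnegative series

$$
P_i=\sum_{j\le i}A_i\cdots A_{j+1}b_j
$$

has a finite $q$th moment, and it solves the recursion. If $\tilde P$ is another stationary solution, then $P_i-\tilde P_i=A_i\cdots A_{j+1}(P_j-\tilde P_j)$ tends to zero in probability as $j\to-\infty$. This proves (i).

The vector $P_i^\circ$ is the part of the series with $j\ge1$, so it is independent of $\mathcal F_0$ and lies between $0$ and $P_i$. For $i\ge1$ we have $P_i-P_i^\circ=A_i\cdots A_1P_0$, and the matrix product is independent of $P_0$. This proves (ii). ∎

### 5.2. Proofs of the limit theorems

The lemmata below supply three objects:

- a convex compact neighborhood $U\subset\operatorname{int}\Theta$ of $\theta^*$ (Lemma 5.5);
- an almost surely finite bound $\Gamma(g)$ on the total error caused by replacing every $Y_i$ with $Y_i^c$ in $g$ (Lemma 5.1);
- when $\mu_4<\infty$, a stationary square-integrable bound $K_i\ge1$ for the first three derivatives of $\ell_i$ on $U$ (Lemma 5.3).

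Let $\mathcal J_n$ consist of the integer intervals in $\{1,\ldots,n\}$ and their complements. For a stationary, ergodic, integrable sequence $(W_i)$, the ergodic theorem gives

$$
\max_{J\in\mathcal J_n}\Big|\sum_{i\in J}(W_i-\mathbb EW_0)\Big|\le3\max_{j\le n}\Big|\sum_{i=1}^j(W_i-\mathbb EW_0)\Big|=o(n)\quad\text{a.s.}\tag{3}
$$

Here we used that $s_j=o(j)$ implies $\max_{j\le n}|s_j|=o(n)$.

*Proof of Theorem 3.3.* Fix $c>0$. We prove consistency uniformly over all $J\in\mathcal J_n$ with at least $cn$ elements, which also covers $\bar\theta_{n,\tau}$.

Fix $\theta\in\Theta\setminus\{\theta^*\}$ and put $w=\sigma_0^2/h_0(\theta)$. Both $\sigma_0^2$ and $h_0(\theta)$ are at least $\alpha_{\min}$ and have a finite $q$th moment, so their logarithms are integrable. By Lemma 5.2, $h_0(\theta^*)=\sigma_0^2$ and $\mathbb P(w\ne1)>0$. Since $w$ is independent of $\zeta_0$,

$$
\mathbb E[\ell_0(\theta)-\ell_0(\theta^*)]=\tfrac12\mathbb E[w-1-\log w]\in(0,\infty].
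$$

Let $O_k=\{\tilde\theta\in\Theta:|\tilde\theta-\theta|<1/k\}$ and

$$
W_i^{(k)}=\min\Big\{k,\ \inf_{\tilde\theta\in O_k}\ell_i(\tilde\theta)\Big\}-\ell_i(\theta^*).
$$

These variables are integrable because $\ell_i\ge\frac12\log\alpha_{\min}$. By continuity they increase to $\ell_i(\theta)-\ell_i(\theta^*)$, so $\mathbb EW_0^{(k)}>0$ for some $k$. By (3), almost surely and uniformly in $J$ and $\tilde\theta\in O_k$,

$$
\sum_{i\in J}\{\ell_i^c(\tilde\theta)-\ell_i^c(\theta^*)\}\ge cn\,\mathbb EW_0^{(k)}-o(n)-2\Gamma(\ell).
$$

The right side is eventually positive, and then $O_k$ contains no minimizer for any such $J$. For each $\varepsilon>0$, finitely many of these neighborhoods cover the compact set $\{\theta\in\Theta:|\theta-\theta^*|\ge\varepsilon\}$. ∎

*Proof of Theorem 3.5.* Write $t=\tau_2-\tau_1$ and $S_{n,\tau}=n\nabla L_{n,\tau}(\theta^*)$, and put

$$
\delta_n=\sup_{\tau\in R_\kappa}|\hat\theta_{n,\tau}-\theta^*|,\qquad M_n=\sup_{\tau\in R_\kappa}\Big|\sum_{i\in J_{n,\tau}}\nabla^2\ell_i(\theta^*)-ntV\Big|.
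$$

Proposition 3.4 and Doob's inequality give $\sup_\tau|S_{n,\tau}|=O_p(\sqrt n)$. The size of $J_{n,\tau}$ differs from $nt$ by at most one, so Lemma 5.4 gives $M_n=O_p(\sqrt n)$. Markov's inequality gives $\sum_{i=1}^nK_i=O_p(n)$.

By Theorem 3.3, with probability tending to one, every $\hat\theta_{n,\tau}$ lies in $U$ and hence solves $\sum_{i\in J_{n,\tau}}\nabla\ell_i^c(\theta)=0$. Replace $\ell_i^c$ by $\ell_i$ and apply Taylor's formula at $\theta^*$. For all $\tau\in R_\kappa$ this yields

$$
\big|S_{n,\tau}+ntV(\hat\theta_{n,\tau}-\theta^*)\big|\le\Gamma(\nabla\ell)+M_n\delta_n+\delta_n^2\sum_{i=1}^nK_i .\tag{4}
$$

We use (4) twice. First, $\delta_n=o_p(1)$ implies

$$
n\kappa\,\lambda_{\min}(V)\,\delta_n\le O_p(\sqrt n)+o_p(n)\,\delta_n ,
$$

where $\lambda_{\min}(V)>0$ is the smallest eigenvalue of $V$. Therefore $\delta_n=O_p(n^{-1/2})$. Second, with this rate the right side of (4) is $O_p(1)$. Applying $(ntV)^{-1}$ and using $t\ge\kappa$ completes the proof. ∎

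*Proof of Theorem 3.6.* Put $\Xi_n(u)=-n^{-1/2}\sum_{i=1}^{\lfloor nu\rfloor}V^{-1}\nabla\ell_i(\theta^*)$. By Proposition 3.4 and the invariance principle, $\Xi_n$ converges weakly to $\Sigma^{1/2}B$. By Theorem 3.5, uniformly on $R_\kappa$,

$$
\sqrt n\,(\hat\theta_{n,\tau}-\theta^*)=\frac{\Xi_n(\tau_2)-\Xi_n(\tau_1)}{\tau_2-\tau_1}+O_p(n^{-1/2}).
$$

The difference quotient is a linear map from $\ell^\infty([0,1])^d$ to $\ell^\infty(R_\kappa)^d$ of norm at most $2/\kappa$. The continuous mapping theorem gives the claim. ∎

*Proof of Proposition 3.8.* Let $g$ be $\nabla^2\ell$ or $\nabla\ell(\nabla\ell)'$, and write $g_i(\theta)=g(X_i^2,Y_i,\theta)$. On $U$, the function $g_i$ is bounded by $K_i^2$ and has Lipschitz constant at most $2K_i^2$. The proof of Theorem 3.3 shows that $\bar\theta_{n,\tau}\to\theta^*$ uniformly, almost surely. Hence, almost surely, for large $n$ and uniformly in $\tau$,

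$$
\Big|\sum_{i\in\bar J_{n,\tau}}\{g(X_i^2,Y_i^c,\bar\theta_{n,\tau})-g_i(\theta^*)\}\Big|\le\Gamma(g)+2|\bar\theta_{n,\tau}-\theta^*|\sum_{i=1}^nK_i^2=o(n).
$$

Now apply (3) to $g_i(\theta^*)$ and divide by $n(1-\tau_2+\tau_1)\ge n\kappa'$. ∎

### 5.3. Probabilistic lemmata

Let $\rho$ and $|y|_\rho=\sum_{k\ge1}\rho^k|y_k|$ be as in Section 5.4, and take $U$ from Lemma 5.5 with $p=q/8$. Subadditivity gives $\mathbb E|Y_0|_\rho^q\le\sum_k\rho^{qk}\,\mathbb E|P_0|^q<\infty$. By Lemma 5.5(i), $h_0(\theta)$ therefore has a finite $q$th moment for each $\theta\in\Theta$. The variable

$$
N_i=(1+|Y_i|_\rho)^{q/8}
$$

is $\mathcal F_{i-1}$-measurable and satisfies $\mathbb EN_i^8<\infty$.

Define $Y_i^\circ$ like $Y_i$, using the restarted process of Proposition 3.2. For $i\ge1$ we have

$$
0\le Y_i^\circ\le Y_i^c\le Y_i .\tag{5}
$$

Because of (5), one estimate controls both the truncation error and the serial dependence.

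**Lemma 5.1 (Forgetting the past).** Either let $g=\ell$ and $T=\Theta$, or let $T=U$ and let the entries of $g(x,y,\theta)$ be polynomials in $x$, $1/h$ and the $\partial^ah$ with $|a|_1\le3$. Put

$$
\Delta_i=\sup_{\theta\in T}\ \max_{y\in\{Y_i^c,Y_i^\circ\}}|g(X_i^2,Y_i,\theta)-g(X_i^2,y,\theta)|.
$$

There are $u,\eta\in(0,1)$ such that $\mathbb E\Delta_i^u\le C\eta^i$ for all $i\ge1$. In particular, $\Gamma(g):=\sum_{i\ge1}\Delta_i<\infty$ almost surely.

*Proof.* Enlarge $\lambda<1$ so that $\lambda>\rho^q$. Proposition 3.2(ii) gives

$$
\mathbb E|Y_i-Y_i^\circ|_\rho^q\le C\sum_{k\ge1}\rho^{qk}\lambda^{i-k}\le C\lambda^i .
$$

On $[\alpha_{\min},\infty)$, the logarithm is Lipschitz and the reciprocal is bounded and Lipschitz. So Lemma 5.5(i) and (5) give, for some integer $k\ge1$,

$$
\Delta_i\le C(1+X_i^2+|Y_i|_\rho)^k\,|Y_i-Y_i^\circ|_\rho .
$$

Take $u=q/(2k)$. By the Cauchy–Schwarz and Jensen inequalities,

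$$
\mathbb E\Delta_i^u\le C\big\{\mathbb E(1+X_0^2+|Y_0|_\rho)^q\big\}^{1/2}\big\{\mathbb E|Y_i-Y_i^\circ|_\rho^q\big\}^{1/(2k)}\le C\lambda^{i/(2k)} .
$$

Finally, $\mathbb E\Gamma(g)^u\le\sum_i\mathbb E\Delta_i^u<\infty$. ∎

**Lemma 5.2 (Identification).** For $\theta\in\Theta$, we have $h_0(\theta)=\sigma_0^2$ almost surely if and only if $\theta=\theta^*$. For $v\in\mathbb R^d$, we have $v'\nabla h_0(\theta^*)=0$ almost surely only if $v=0$.

*Proof.* Let $\mathsf L$ be the lag operator and $Z_i=(1,P_{i-1}')'$, so that $\sigma_i^2=Z_i'\theta^*$. By (2), $\mathcal B_\theta(\mathsf L)h_i(\theta)=\alpha_0+\mathcal A_\theta(\mathsf L)X_i^2$. Hence

$$
\mathcal B_\theta(\mathsf L)\{h_i(\theta)-\sigma_i^2\}=(\theta-\theta^*)'Z_i .\tag{6}
$$

At $\theta=\theta^*$, this recursion and $\sum_k\beta_k^*<1$ force $h_i(\theta^*)-\sigma_i^2\to0$ as $i\to\infty$. By stationarity, the difference is zero almost surely. Differentiating (6) at $\theta^*$ now gives $\mathcal B_{\theta^*}(\mathsf L)\nabla h_i(\theta^*)=Z_i$. By stationarity again, both remaining claims follow once we show that $v=0$ whenever $v'Z_i=0$ almost surely for all $i$.

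Write $v'Z_i=v_0+Q_1(\mathsf L)X_i^2+Q_2(\mathsf L)\sigma_i^2$, with polynomials satisfying $Q_1(0)=Q_2(0)=0$ and $\deg Q_2\le s$. Applying $\mathcal B_{\theta^*}(\mathsf L)$ shows that $Q(\mathsf L)X_i^2$ is constant, where

$$
Q=Q_1\mathcal B_{\theta^*}+Q_2\mathcal A_{\theta^*}.
$$

If $Q\ne0$, solving for the most recent observation shows that $X_0^2$ is almost surely equal to an $\mathcal F_{-1}$-measurable variable. The same then holds for $\zeta_0^2=X_0^2/\sigma_0^2$, which contradicts independence and (A1).

Thus $Q=0$, and by (A3) the polynomial $\mathcal B_{\theta^*}$ divides $Q_2$. Since $\deg\mathcal B_{\theta^*}=s$, the quotient is a constant, and evaluation at $z=0$ shows that it is zero. Hence $Q_2=0$, then $Q_1=0$, and finally $v_0=0$. ∎

**Lemma 5.3 (Envelope).** For a suitable constant $C\ge1$, the variable $K_i=C(1+\zeta_i^2)N_i^4$ satisfies $\sup_{\theta\in U}|\nabla^l\ell_i(\theta)|\le K_i$ for $l=1,2,3$. If $\mu_4<\infty$, then $\mathbb EK_0^2<\infty$.

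*Proof.* A derivative of $\log h_i$ of order one, two or three is a linear combination of products of at most three ratios $\partial^ah_i/h_i$ with $|a|_1\le3$. The corresponding derivative of $X_i^2/h_i$ is $X_i^2/h_i$ times such a combination. By Lemma 5.5(ii), each ratio is bounded by $CN_i$ on $U$, and

$$
X_i^2/h_i(\theta)=\zeta_i^2\,h_i(\theta^*)/h_i(\theta)\le C\zeta_i^2N_i .
$$

This proves the bound. The moment claim follows because $\zeta_i$ and $N_i$ are independent. ∎

*Proof of Proposition 3.4.* Put $D_i=\nabla\log h_i(\theta^*)$ and $G_i=\nabla^2\ell_i(\theta^*)$. Differentiation gives

$$
\nabla\ell_i(\theta^*)=\tfrac12(1-\zeta_i^2)D_i,\qquad G_i=\tfrac12(1-\zeta_i^2)\nabla^2\log h_i(\theta^*)+\tfrac12\zeta_i^2D_iD_i' .
$$

Both are square integrable by Lemma 5.3. Since $h_i$ is $\mathcal F_{i-1}$-measurable,

$$
\mathbb E[\nabla\ell_i(\theta^*)\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[G_i\mid\mathcal F_{i-1}]=\tfrac12D_iD_i' .\tag{7}
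$$

It follows that $V=\frac12\mathbb ED_0D_0'$ and $I=\frac14(\mu_4-1)\mathbb ED_0D_0'$. These matrices are positive definite by Lemma 5.2, as (A1) implies $\mu_4>1$. ∎

**Lemma 5.4 (Partial sums of the Hessian).** If $\mu_4<\infty$, then

$$
\Big\|\max_{j\le n}\Big|\sum_{i=1}^j(G_i-V)\Big|\Big\|_2\le C\sqrt n .
$$

*Proof.* For $m\ge1$ put $D_m^\circ=\nabla\log h(Y_m^\circ,\theta^*)$ and $E_m=D_mD_m'-D_m^\circ(D_m^\circ)'$. Lemma 5.5(ii) and (5) give $|E_m|\le CN_m^2$, so $\sup_m\mathbb E|E_m|^4<\infty$. Apply Lemma 5.1 to $g=\nabla h(\nabla h)'/h^2$. By Cauchy–Schwarz,

$$
\mathbb E|E_m|^2\le\big(\mathbb E|E_m|^u\big)^{1/2}\big(\mathbb E|E_m|^{4-u}\big)^{1/2}\le C\eta^{m/2}.
$$

Let $\Pi_j=\mathbb E[\,\cdot\mid\mathcal F_j]-\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$, an orthogonal projection in $L^2$. Since $D_m^\circ$ is independent of $\mathcal F_0$, (7) gives $\Pi_0G_m=\frac12\Pi_0E_m$ for $m\ge1$. Hence $\sum_{m\ge0}\|\Pi_0G_m\|_2<\infty$.

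The tail $\sigma$-field $\bigcap_j\mathcal F_j$ is trivial, so $G_i-V=\sum_{m\ge0}\Pi_{i-m}G_i$ in $L^2$. For fixed $m$, the variables $\Pi_{i-m}G_i$ are stationary martingale differences in $i$. The triangle inequality and Doob's inequality bound the norm in the lemma by

$$
\sum_{m\ge0}\Big\|\max_{j\le n}\Big|\sum_{i=1}^j\Pi_{i-m}G_i\Big|\Big\|_2\le2\sqrt n\sum_{m\ge0}\|\Pi_0G_m\|_2 .\qquad∎
$$

### 5.4. Analytical properties of the volatility

This subsection is deterministic. Put $\bar\beta=\max_{\theta\in\Theta}\sum_k\beta_k<1$, and fix $\rho\in(0,1)$ with $\rho^{s+1}>\bar\beta$. Below, $y$ and $\tilde y$ range over nonnegative sequences for which $|y|_\rho=\sum_{k\ge1}\rho^k|y_k|$ is finite.

**Lemma 5.5.** For every $p>0$ there are a constant $C$ and a compact box $U\subset\operatorname{int}\Theta$, with $\theta^*$ in its interior, such that the following holds. Each function $h(y,\cdot)$ is continuous on $\Theta$ and smooth near $U$, and for all $\theta,\tilde\theta\in U$ and $0\le|a|_1\le3$:

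(i) $|\partial^ah(y,\theta)|\le C(1+|y|_\rho)$ and $|\partial^ah(y,\theta)-\partial^ah(\tilde y,\theta)|\le C|y-\tilde y|_\rho$. For $a=0$, both bounds hold for all $\theta\in\Theta$.

(ii) $|\partial^ah(y,\tilde\theta)|\le C(1+|y|_\rho)^p\,h(y,\theta)$.

*Proof.* The expansion

$$
1/\mathcal B_\theta(z)=\sum_{m\ge0}(\beta_1z+\cdots+\beta_sz^s)^m
$$

shows that every $c_k$, and hence $h(y,\cdot)$, is a power series in $\theta$ with nonnegative coefficients.

Consider the ray $\theta^{[u]}=\rho^{-u}\theta^*$, $u\le1$. On $\Theta\cup\{\theta^{[1]}\}$ we have $\sum_k\beta_k\rho^{-k}\le\bar\beta\rho^{-s-1}<1$. So $c_0$ and $\sum_{k\ge1}c_k\rho^{-k}=\mathcal A_\theta(1/\rho)/\mathcal B_\theta(1/\rho)$ are bounded there, and

$$
0\le c_k(\theta)\le C\rho^k,\qquad k\ge0,\quad\theta\in\Theta\cup\{\theta^{[1]}\}.\tag{8}
$$

This gives continuity on $\Theta$ and the case $a=0$ of (i).

Choose $0<\varepsilon\le\min(p,1)/3$ so small that

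$$
U=\{\theta:\theta^{[-\varepsilon]}\le\theta\le\theta^{[\varepsilon]}\}\subset\operatorname{int}\Theta .
$$

Put $v=\theta^{[2\varepsilon]}-\theta^{[\varepsilon]}$, a vector with positive coordinates. Let $F$ be any power series with nonnegative coefficients that converges at $\theta^{[1]}$. It is smooth near $U$. For $\theta\in U$, every term in the Taylor expansion of $F(\theta+v)$ about $\theta$ is nonnegative, so

$$
0\le\frac{v^a}{a!}\,\partial^aF(\theta)\le F(\theta+v)\le F(\theta^{[2\varepsilon]}).\tag{9}
$$

With $F=c_k$, (8) and (9) give $0\le\partial^ac_k\le Cc_k(\theta^{[1]})\le C\rho^k$ on $U$. Termwise differentiation of (2) proves (i).

With $F=h(y,\cdot)$, (9) and monotonicity give

$$
\frac{|\partial^ah(y,\tilde\theta)|}{h(y,\theta)}\le C\,\frac{h(y,\theta^{[2\varepsilon]})}{h(y,\theta^{[-\varepsilon]})}.
$$

Along the ray, $h(y,\theta^{[u]})=\sum_mw_m\rho^{-mu}$ with weights $w_m\ge0$ that do not depend on $u$. By Hölder's inequality this function is log-convex in $u$. Since $2\varepsilon=(1-t)(-\varepsilon)+t$ for $t=3\varepsilon/(1+\varepsilon)\le\min(p,1)$, we obtain

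$$
\frac{h(y,\theta^{[2\varepsilon]})}{h(y,\theta^{[-\varepsilon]})}\le\Big(\frac{h(y,\theta^{[1]})}{h(y,\theta^{[-\varepsilon]})}\Big)^{t}\le\Big(\frac{C(1+|y|_\rho)}{\alpha_{\min}}\Big)^{t}\le C(1+|y|_\rho)^p,
$$

where the middle step uses (8). This proves (ii). ∎

## References

[1] I. Berkes, L. Horváth and P. Kokoszka. GARCH processes: structure and estimation. *Bernoulli*, 9:201–227, 2003.

[2] P. Billingsley. *Convergence of Probability Measures*, second edition. Wiley, 1999.

[3] T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31:307–327, 1986.

[4] P. Bougerol and N. Picard. Stationarity of GARCH processes and of some nonnegative time series. *Journal of Econometrics*, 52:115–127, 1992.

[5] M. L. Diop and W. Kengne. Epidemic change-point detection in general causal time series. arXiv:2105.13836, 2021.

[6] R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50:987–1007, 1982.

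[7] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[8] C. Francq and J.-M. Zakoïan. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli*, 10:605–637, 2004.

[9] H. Furstenberg and H. Kesten. Products of random matrices. *Annals of Mathematical Statistics*, 31:457–469, 1960.

[10] E. J. Hannan. Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26:157–170, 1973.

[11] S. Lee and J. Song. Test for parameter change in ARMA models with GARCH innovations. *Statistics and Probability Letters*, 78:1990–1998, 2008.

[12] S.-W. Lee and B. E. Hansen. Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. *Econometric Theory*, 10:29–52, 1994.

[13] S. Richter, W. Wang and W. B. Wu. A supreme test for periodic explosive GARCH. arXiv:1812.03475, 2018.

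[14] S. Richter, W. Wang and W. B. Wu. Testing for parameter change epochs in GARCH time series. *Econometrics Journal*, 26:467–491, 2023.

[15] A. Wald. Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20:595–601, 1949.

[16] W. B. Wu. Strong invariance principles for dependent random variables. *Annals of Probability*, 35:2294–2320, 2007.

[17] W. B. Wu and Z. Zhou. Gaussian approximations for non-stationary multiple time series. *Statistica Sinica*, 21:1397–1413, 2011.

[18] D. Zhang and W. B. Wu. Gaussian approximation for high dimensional time series. *Annals of Statistics*, 45:1895–1919, 2017.
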